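\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{question*}{Question}

\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\RCD}{\operatorname{RCD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{\Gamma}}

\title{Ricci curvature and the addition of Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sum of two independent euclidean Brownian motions is a two-parameter process which is Brownian in each parameter. We show that a closed manifold carries such a process, from every point, if and only if its Ricci curvature is nonnegative. For an evolving closed manifold the criterion is that it be a super Ricci flow. The resulting convolution obeys the gaussian form of Young's inequality. On complete, stochastically complete weighted manifolds and on $\RCD$ spaces, nonnegative curvature is equivalent to the existence of a field on the plane which is a stationary diffusion along every $\ell^1$-geodesic. On the same spaces we prove that the hypercontractive closure property of supersolutions found by Aoki et al.\ characterises each curvature bound $c \geq 0$, and we extend it to convex functionals of trajectories.
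\end{abstract}
\maketitle

\section{Introduction}

Let $M$ be a closed connected Riemannian manifold and $V$ a smooth function on $M$. The operator $L = \Delta - \nabla V \cdot \nabla$ generates a Markov semigroup $(P_s)_{s \geq 0}$ which is symmetric with respect to $\dd\mu = e^{-V} \dd\mathrm{vol}$. In euclidean space two independent Brownian motions may be added, and the sum
\begin{equation} \label{e:sum}
X_{a,b} = x + B_a + B'_b
\end{equation}
is a Brownian motion in each of its parameters. There is no addition on $M$, but two properties of \eqref{e:sum} still make sense there.

First, we call a family $(X_{a,b})_{a,b \geq 0}$ of $M$-valued random variables an \emph{additive diffusion from $x$} if $X_{0,0} = x$ and
\begin{equation} \label{e:additive}
\begin{split}
\E[f(X_{a+t,b}) \mid X_{a',b'} : a' \leq a] & = P_tf(X_{a,b}), \\
\E[f(X_{a,b+t}) \mid X_{a',b'} : b' \leq b] & = P_tf(X_{a,b})
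\end{split}
\end{equation}
for all $a,b,t \geq 0$ and bounded $f$. The two axes then carry independent $L$-diffusions, and $X_{a,b}$ plays the part of their sum.

Secondly, write
\[
\mu_{r_1,\ldots,r_k} = \mu(\dd x_0) P_{r_1}(x_0,\dd x_1) \cdots P_{r_k}(x_{k-1},\dd x_k)
\]
for the finite-dimensional distributions of the stationary diffusion. We say that $z_0,\ldots,z_k \in \R^2$ are \emph{aligned} if they lie in this order on a geodesic of the $\ell^1$ norm; that is, both of their coordinates are monotone. A \emph{planar diffusion} is a measure on $M^{\R^2}$ under which $(X_{z_0},\ldots,X_{z_k})$ has law $\mu_{r_1,\ldots,r_k}$, with $r_j = \|z_j - z_{j-1}\|_1$, whenever the points are aligned.

Finally, a nonnegative function $u$ on $[0,\infty) \times M$ is a \emph{supersolution} if $u(t+\tau,\cdot) \geq P_\tau u(t,\cdot)$ almost everywhere for all $t,\tau \geq 0$. For smooth $u$ this means $\partial_t u \geq Lu$.

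\begin{theorem} \label{t:main}
For a closed manifold $M$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Ric + \nabla^2 V \geq 0$.
\item[(ii)] There is an additive diffusion from every point of $M$.
\item[(iii)] There is a planar diffusion.
\item[(iv)] For some (equivalently, every) $p \in (1,\infty)$ and all $s > 0$, supersolutions are preserved by $u \mapsto (P_s[u^{1/p}])^p$.
\end{enumerate}
\end{theorem}

Statements (ii) and (iii) involve no distance, no derivative and no inequality. They ask only whether certain laws built from the heat kernel can be fitted together. The familiar examples come from a group. Besides \eqref{e:sum}, there are the Ornstein--Uhlenbeck sheet and, on a compact Lie group with a bi-invariant metric, the product $B_a x B'_b$. By Theorem \ref{t:main} no symmetry is needed, and the only obstruction is negative Ricci curvature.

Statement (iv) is the limiting case $q = p$ of a closure property due to Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite{ABBMMS}. Following the programme of \cite{BB}, they showed that supersolutions are preserved by
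\begin{equation} \label{e:utilde}
u \mapsto \widetilde{u} = (P_s[u^{1/p}])^q, \qquad q - 1 = e^{2cs}(p-1),
\end{equation}
for the Ornstein--Uhlenbeck semigroup and, formally, for any diffusion of curvature $c$. In euclidean space the case $q = p$ is Minkowski's inequality for a function of \eqref{e:sum}. We shall see that this explanation remains valid whenever (iv) holds.

An additive diffusion defines a convolution. Fix $t,s > 0$ and set
\begin{equation} \label{e:YYZ}
Y = X_{t,0}, \qquad Y' = X_{0,s}, \qquad Z = X_{t,s}.
\end{equation}
If $\alpha = f_1 P_t(x,\cdot)$ and $\alpha' = f_2 P_s(x,\cdot)$ are probability measures, let $\alpha * \alpha'$ be the law of $Z$ under the weight $f_1(Y)f_2(Y')$. By \eqref{e:additive}, convolution with the heat kernel on either side is the heat flow:
\[
\alpha * P_s(x,\cdot) = \alpha P_s, \qquad P_t(x,\cdot) * \alpha' = \alpha' P_t.
\]
The operation depends on $x$, $t$, $s$ and the choice of $X$, but it always obeys the following form of Young's inequality.

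\begin{corollary} \label{c:young}
Let $X$ be an additive diffusion on a closed manifold, and let $p_1,p_2,q \in (1,\infty)$ satisfy
\begin{equation} \label{e:exponents}
\frac{t+s}{q-1} = \frac{t}{p_1-1} + \frac{s}{p_2-1}.
\end{equation}
Then, for all nonnegative $f_1$ and $f_2$,
\[
\big\| \E[f_1(Y)f_2(Y') \mid Z] \big\|_q \leq \|f_1(Y)\|_{p_1} \|f_2(Y')\|_{p_2}.
\]
\end{corollary}

For the sum \eqref{e:sum} this inequality is due to Da Pelo, Lanconelli and Stan \cite{DLS}, and there exponential functions show that $q$ cannot be increased. Taking $f_2 = 1$ and $p_2 \to \infty$ gives hypercontractivity with respect to heat kernel measures; see \cite{Nelson} and \cite{BBG}.

The equivalence of (i) and (ii) persists when the geometry evolves. Let $(\g_a,V_a)_{0 \leq a < T}$ be a smooth family of metrics and potentials on $M$, with operators $L_a$. Let $P_{a,b}$, for $a \leq b$, be the transition operators of the diffusion whose generator at time $a$ is $L_a$. An additive diffusion for $(L_a)$ is indexed by $\{a + b < T\}$ and satisfies \eqref{e:additive} with $P_{a+b,a+b+t}$ in place of $P_t$.

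\begin{theorem} \label{t:flow}
Let $M$ be closed. The inequality
\begin{equation} \label{e:super}
\partial_a \g_a \leq 2(\Ric_{\g_a} + \nabla^2 V_a)
\end{equation}
holds on $[0,T)$ if and only if, for every $a_0 \in [0,T)$ and $x \in M$, the family $(L_{a_0 + a})$ has an additive diffusion from $x$. Corollary \ref{c:young} holds for all such additive diffusions.
\end{theorem}

Condition \eqref{e:super} defines a super Ricci flow in backward time, so Brownian motions can be added on every Ricci flow on a closed manifold. The choice $\g_a = (1+2ca)\g$, $V_a = V$ characterises the bound $\Ric + \nabla^2 V \geq c$ for every real $c$. In that case, $L$-diffusions run for times $t$ and $s$ add up to one run for the time $\tau$ given by $e^{2c\tau} = e^{2ct} + e^{2cs} - 1$ (for $c \neq 0$, when the right-hand side is positive).

The remaining equivalences in Theorem \ref{t:main} need neither compactness nor smoothness. Let $(E,\mu,L)$ be one of the following:
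\begin{itemize}
\item a complete connected weighted manifold without boundary, with $P_s1 = 1$;
\item an $\RCD(K,\infty)$ space for some $K \in \R$ (see \cite{AGS1}, \cite{AGS2}), with its Laplacian.
\end{itemize}
We say that $E$ has \emph{curvature $c$} if $\Ric + \nabla^2 V \geq c$ in the first case, and if it is $\RCD(c,\infty)$ in the second. For example, a convex body with its Neumann Laplacian has curvature $0$. If $\mu$ is infinite, a planar diffusion is a $\sigma$-finite measure.

Let $\xi$ denote the $L$-diffusion. Given times $0 \leq t_1 < \cdots < t_k$, a convex function $\Psi : \R^k \to [0,\infty)$ and bounded functions $f = (f_1,\ldots,f_k)$, put
\[
N_p[f](x) = \big( \E_x \Psi(f_1(\xi_{t_1}),\ldots,f_k(\xi_{t_k}))^p \big)^{1/p}.
\]

\begin{theorem} \label{t:closure}
Let $E$ be as above, $c \geq 0$ and $p \in (1,\infty)$, and set $q = q(s) = 1 + e^{2cs}(p-1)$. The following are equivalent.
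\begin{enumerate}
\item[(a)] $E$ has curvature $c$.
\item[(b)] $N_q[P_sf] \leq P_s N_p[f]$ almost everywhere, for all $s > 0$ and all choices of $t_1,\ldots,t_k$, $\Psi$ and $f$.
\item[(c)] For all $s > 0$, the transformation \eqref{e:utilde} preserves supersolutions.
\end{enumerate}
When $c = 0$, they are also equivalent to the existence of a planar diffusion.
\end{theorem}

The closure property of \cite{ABBMMS} corresponds to $k = 1$ in (b). Larger values of $k$ generate monotone quantities which are nonlocal in space.

\begin{corollary} \label{c:mono}
Suppose $E$ has curvature $c \geq 0$, with $\mu(E) = 1$ if $c > 0$. Let $p > 1$, or $p \geq 1$ if $c = 0$. Then, with $\xi$ started from $\mu$,
\[
Q(s) = \big\| \Psi(P_sf_1(\xi_{t_1}),\ldots,P_sf_k(\xi_{t_k})) \big\|_{q(s)}
\]
is nonincreasing on $[0,\infty)$.
\end{corollary}

Thus under nonnegative curvature the heat flow does not increase any of the energies $\int |f(x) - f(y)|^p \, \dd\mu_t$. The same follows for the fractional Sobolev energies and fractional perimeters obtained by integrating in $t$. On a manifold of curvature $c > 0$, Nelson's inequality holds at the usual time for whole trajectories: for bounded continuous $f$ and every $T$,
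\[
\Big\| \sup_{t \leq T} |P_sf(\xi_t)| \Big\|_q \leq \Big\| \sup_{t \leq T} |f(\xi_t)| \Big\|_p.
\]

Many characterisations of curvature by the heat flow are known. They include gradient bounds and local inequalities \cite{BGL}, contraction of couplings \cite{vRS}, \cite{MT}, and inequalities on path space \cite{HN}. To our knowledge, those in (ii) and (iii) are new. Manifold-valued two-parameter processes were constructed by Norris \cite{Norris} in connection with the Ornstein--Uhlenbeck process on path space, without the requirement of being Brownian in both parameters.

Our proofs borrow from three sources. Neveu \cite{Neveu} derived Nelson's inequality from a pair of correlated Brownian motions. The passage from an intertwining relation to a coupling goes back to Rogers and Pitman \cite{RP} and Diaconis and Fill \cite{DF}; see \cite{PS} for diffusions. Pickard \cite{Pickard} built lattice fields from the law of a single square. The new step is to correlate two diffusions by the ratio of the heat kernel on one-forms to the heat kernel on functions. Each is then an $L$-diffusion in the joint filtration, while the conditional law of one given the other remains a heat kernel. The curvature bound is what makes this ratio an admissible correlation.

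Section \ref{section:abstract} contains the proofs of Theorem \ref{t:closure} and Corollary \ref{c:mono}. Theorem \ref{t:flow} and Corollary \ref{c:young} are proved in Section \ref{section:closed}. Theorem \ref{t:main} is the combination of Theorem \ref{t:flow} for a constant family with Theorem \ref{t:closure} for $c = 0$. Section \ref{section:further} has some concluding comments.

\section{The abstract argument} \label{section:abstract}

\subsection{Some preparation}

Let $E$ be as in Theorem \ref{t:closure}. It is a standard Borel space, so we may fix an auxiliary compact metrisable topology with the same Borel sets. In this section, continuity on $E$ refers to that topology.

Let $\mathcal{H}$ be the space of square-integrable one-forms (the cotangent module \cite{Gigli} in the $\RCD$ case), with inner product $\langle \cdot,\cdot \rangle$ and pointwise norm $|\cdot|$. The differential $d : W^{1,2} \to \mathcal{H}$ obeys the Leibniz and chain rules, and $\langle df,dg \rangle = -\int gLf \, \dd\mu$ for $f$ in the $L^2$ domain $D(L)$. We write $\Gamma(f,g)$ for the pointwise inner product of $df$ and $dg$, put $\Gamma(f) = |df|^2$, and set
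\[
\mathcal{A} = \{ f \in D(L) \cap L^\infty : |df| \in L^\infty \}.
\]
If $f \in \mathcal{A}$ and $\phi$ is smooth with $\phi(0) = 0$, then $\phi(f) \in \mathcal{A}$ and
\begin{equation} \label{e:diffusion}
L\phi(f) = \phi'(f)Lf + \phi''(f)\Gamma(f).
\end{equation}
In particular $\mathcal{A}$ is an algebra. It is dense in $L^2$, since it contains $C_c^\infty$ on a manifold and $P_t(L^2 \cap L^\infty)$, $t > 0$, on an $\RCD$ space. Curvature enters only through the following known facts.

\begin{lemma} \label{l:known}
If $E$ has curvature $c$, then for each $s > 0$ there is a bounded self-adjoint operator $H_s$ on $\mathcal{H}$ such that
\begin{equation} \label{e:hodge}
dP_sf = H_s df, \qquad |H_s\omega| \leq e^{-cs}P_s|\omega|
\end{equation}
for $f \in W^{1,2}$ and $\omega \in \mathcal{H}$. Conversely, if
\begin{equation} \label{e:gradient}
\Gamma(P_sf) \leq e^{-2cs}P_s\Gamma(f)
\end{equation}
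for all $s > 0$ and all bounded $f \in W^{1,2}$, then $E$ has curvature $c$.
\end{lemma}

Here $H_s$ is the heat semigroup of the Hodge Laplacian. For manifolds, \eqref{e:hodge} is in \cite{HSU} and \cite{Bakry}, and the converse is Bochner's formula after differentiating at $s = 0$. For $\RCD$ spaces, the identity in \eqref{e:hodge} is due to Gigli \cite{Gigli}, the inequality to Braun \cite{Braun}, and the converse to Ambrosio, Gigli and Savar\'e \cite{AGS2}. By \eqref{e:hodge}, the dense subspace $\mathcal{A}$ is invariant under the semigroup, and is therefore a core for $L$.

\subsection{A reversible coupling}

We write $(f \otimes g)(x,y) = f(x)g(y)$.

\begin{lemma} \label{l:coupling}
Suppose $E$ has curvature $c \geq 0$, and let $s > 0$. There is a symmetric Markov semigroup $(\bP_t)_{t \geq 0}$ on $L^2(E \times E,\mu_s)$ such that
\begin{equation} \label{e:marginals}
\bP_t(f \otimes 1) = P_tf \otimes 1, \qquad \bP_t(1 \otimes g) = 1 \otimes P_tg.
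\end{equation}
Moreover, if $p,r > 1$ and $(p-1)(r-1) = e^{-2cs}$, then for nonnegative $f$ and $g$,
\begin{equation} \label{e:local}
\bP_t(f \otimes g) \leq (P_t[f^r])^{1/r} \otimes (P_t[g^p])^{1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $\pi = \mu_s$, $P = P_s$, $H = H_s$ and $\rho = e^{-cs} \leq 1$.

\emph{Step 1: the correlation.} Let $\omega,\eta \in \mathcal{H}$. The set function $A \times B \mapsto \langle 1_A\omega, H(1_B\eta) \rangle$ is additive in $A$ and in $B$, so it extends additively to finite unions of rectangles. By \eqref{e:hodge} it is dominated by the finite measure $\rho(|\omega| \otimes |\eta|)\pi$. Hence it extends to a signed measure with a density $\beta(\omega,\eta)$ with respect to $\pi$, and
\begin{equation} \label{e:beta}
\int (f \otimes g)\beta(\omega,\eta) \, \dd\pi = \langle f\omega, H(g\eta) \rangle, \qquad |\beta(\omega,\eta)| \leq \rho\, |\omega| \otimes |\eta|
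\end{equation}
for bounded $f,g$. By uniqueness of the density, $\beta$ is bilinear and $\beta(f\omega,g\eta) = (f \otimes g)\beta(\omega,\eta)$.

\emph{Step 2: the generator.} Let $\mathcal{A}_1 = \mathcal{A} + \R 1$, with $L1 = 0$ and $d1 = 0$. Let $\mathcal{B}$ be the span, in the algebraic tensor product $\mathcal{A}_1 \otimes \mathcal{A}_1$, of those $f \otimes g$ with at least one factor in $\mathcal{A}$. This is an algebra, and its elements define a dense subspace of $L^2(\pi)$ consisting of bounded functions. On $\mathcal{B}$ define
\begin{align*}
\bL(f \otimes g) & = Lf \otimes g + f \otimes Lg + 2\beta(df,dg), \\
\bG(f \otimes g, f' \otimes g') & = \Gamma(f,f') \otimes gg' + ff' \otimes \Gamma(g,g') \\
& \qquad + \beta(f'df, g\,dg') + \beta(f\,df', g'dg).
\end{align*}
Then $\bL$ takes values in $L^2(\pi)$, while $\bG$ takes values in $L^1(\pi)$, is symmetric, and obeys the Leibniz rule in each argument.

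For $F = \sum_i f_i \otimes g_i$, the value of $\bG(F,F)$ at $(x,y)$ is that of
\[
|\omega|^2(x) + |\eta|^2(y) + 2\beta(\omega,\eta)(x,y), \qquad \omega = \sum_i a_i\, df_i, \quad \eta = \sum_i b_i\, dg_i,
\]
at $a_i = g_i(y)$ and $b_i = f_i(x)$. By \eqref{e:beta} and $\rho \leq 1$, outside a single null set this quadratic form is nonnegative for all rational $a_i,b_i$, and hence for all real ones. Thus $\bG(F,F) \geq 0$.

The key identity is
\begin{equation} \label{e:parts}
-\int F' \, \bL F \, \dd\pi = \int \bG(F,F') \, \dd\pi.
\end{equation}
To see it, take $F = f \otimes g$ and $F' = f' \otimes g'$. Since $f'$ or $g'$ is in $\mathcal{A}$, both $f'P[gg']$ and $g'P[ff']$ are in $W^{1,2}$. Integrating by parts and using $dP = Hd$, we obtain
\begin{align*}
-\int F'(Lf \otimes g) \, \dd\pi & = \int \Gamma(f,f')P[gg'] \, \dd\mu + \langle f'df, H(g\,dg' + g'dg) \rangle, \\
-\int F'(f \otimes Lg) \, \dd\pi & = \int \Gamma(g,g')P[ff'] \, \dd\mu + \langle H(f\,df' + f'df), g'dg \rangle.
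\end{align*}
As $H$ is self-adjoint, each line contains the term $\langle f'df, H(g'dg) \rangle$. These two terms cancel against $-2\int F'\beta(df,dg) \, \dd\pi$, and what remains is \eqref{e:parts}.

\emph{Step 3: the semigroup.} By \eqref{e:parts}, $\bL$ is symmetric and nonpositive. Symmetry and density show that $\bL F$ depends only on the class of $F$ in $L^2(\pi)$. Let $\mathcal{E}$ be the closure of its quadratic form, let $\bL$ also denote the Friedrichs extension, and put $\bP_t = e^{t\bL}$.

Suppose $F \in \mathcal{B}$ and $|F| \leq R$. Choose polynomials $\phi_n$ with $\phi_n(0) = 0$ such that $|\phi_n'| \leq 1$ and $\phi_n \to |\cdot|$ on $[-R,R]$. Then $\phi_n(F) \in \mathcal{B}$ converges to $|F|$ in $L^2(\pi)$, and
\[
\mathcal{E}(\phi_n(F)) = \int \phi_n'(F)^2 \, \bG(F,F) \, \dd\pi \leq \mathcal{E}(F).
\]
Lower semicontinuity gives $\mathcal{E}(|F|) \leq \mathcal{E}(F)$, first on $\mathcal{B}$ and then on the whole form domain. By the Beurling--Deny criterion \cite[Theorem 1.3.2]{Davies}, $\bP_t$ preserves positivity.

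The map $f \mapsto f \otimes 1$ is an isometry from $L^2(\mu)$ to $L^2(\pi)$ which intertwines $L$ and $\bL$ on the core $\mathcal{A}$. It therefore intertwines the semigroups, as does $g \mapsto 1 \otimes g$, and this is \eqref{e:marginals}. Letting $f$ increase to $1$ gives $\bP_t1 = 1$, so $\bP_t$ is given by a probability kernel.

\emph{Step 4: the inequality.} Let $u,v \in \mathcal{A}$ be nonnegative, let $\varepsilon > 0$, and set
\[
f_\tau = (\varepsilon + P_\tau u)^{1/r}, \qquad g_\tau = (\varepsilon + P_\tau v)^{1/p}.
\]
Up to a fixed additive constant, $f_\tau \otimes g_\tau$ lies in $\mathcal{B}$ and is differentiable in $L^2(\pi)$. By \eqref{e:diffusion} and \eqref{e:beta},
\begin{align*}
(\partial_\tau - \bL)(f_\tau \otimes g_\tau) & = (r-1)\frac{\Gamma(f_\tau)}{f_\tau} \otimes g_\tau + (p-1) f_\tau \otimes \frac{\Gamma(g_\tau)}{g_\tau} - 2\beta(df_\tau,dg_\tau) \\
& \geq 2\big(\sqrt{(r-1)(p-1)} - \rho\big) |df_\tau| \otimes |dg_\tau| = 0.
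\end{align*}
(This is the usual heat-flow computation; compare \cite{BCLM} and \cite{BB}.) Hence $\bP_{t-\tau}(f_\tau \otimes g_\tau)$ is nondecreasing on $[0,t]$, which is \eqref{e:local} for $f_0$ and $g_0$. Every nonnegative function in $L^2 \cap L^\infty$ is a bounded almost everywhere limit of nonnegative elements of $\mathcal{A}$. The general case follows by dominated and then monotone convergence.
\end{proof}

\subsection{The closure property}

We now prove that (a), (b) and (c) in Theorem \ref{t:closure} are equivalent.

Assume (a). Put $t_0 = 0$, and let $(U_j,W_j)_{j=0}^k$ be the Markov chain with initial law $\mu_s$ and transition kernels $\bP_{t_j - t_{j-1}}$. By \eqref{e:marginals}, given $(U_j,W_j)$, the future of $U$ is that of an $L$-diffusion from $U_j$. By reversibility the same is true of its past, and past and future are conditionally independent. Thus $W_j$ is conditionally independent of $U = (U_0,\ldots,U_k)$ given $U_j$, and
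\[
\E[f_j(W_j) \mid U] = P_sf_j(U_j).
\]
Let
\[
F = \Psi(P_sf_1(U_1),\ldots,P_sf_k(U_k)), \qquad G = \Psi(f_1(W_1),\ldots,f_k(W_k)).
\]
Jensen's inequality gives $F \leq \E[G \mid U]$.

Let $r = q/(q-1)$, so that $(p-1)(r-1) = e^{-2cs}$. For a fixed $t$, apply \eqref{e:marginals} and \eqref{e:local} to a countable dense set of nonnegative continuous functions. We find that, outside a single null set, the kernel $\bP_t((x,y),\cdot)$ has marginals $P_t(x,\cdot)$ and $P_t(y,\cdot)$ and satisfies \eqref{e:local} for all nonnegative measurable $f$ and $g$. We may therefore apply \eqref{e:local} in the variables $(U_k,W_k)$ with the earlier ones frozen, then in $(U_{k-1},W_{k-1})$, and so on. This yields
\[
\E[F^{q-1}G \mid U_0,W_0] \leq N_q[P_sf](U_0)^{q-1} \, N_p[f](W_0).
\]
Consequently
\[
N_q[P_sf](U_0)^q \leq \E[F^{q-1}G \mid U_0] \leq N_q[P_sf](U_0)^{q-1} \, P_sN_p[f](U_0),
\]
which is (b).

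Taking $k = 1$ and $\Psi = |\cdot|$ in (b) gives, for all $t \geq 0$,
\begin{equation} \label{e:minkowski}
\big(P_t[(P_sf)^q]\big)^{1/q} \leq P_s\big[(P_t[f^p])^{1/p}\big],
\end{equation}
first for bounded $f \geq 0$ and then for all $f \geq 0$. This inequality is equivalent to (c). Indeed, for a supersolution $u$ it gives
\[
P_\tau \widetilde{u}(t,\cdot) \leq \big(P_s[(P_\tau u(t,\cdot))^{1/p}]\big)^q \leq \widetilde{u}(t+\tau,\cdot),
\]
and it is recovered by applying (c) to $u(t,\cdot) = P_t[f^p]$.

Finally, assume \eqref{e:minkowski}. Let $h \in W^{1,2}$ be bounded, and write $v_t(h) = P_t[h^2] - (P_th)^2$. For $f = 1 + \varepsilon h$ we have, uniformly on $E$,
\[
(P_t[f^p])^{1/p} = 1 + \varepsilon P_th + \tfrac{1}{2}(p-1)\varepsilon^2 v_t(h) + O(\varepsilon^3).
\]
Comparing second-order terms in \eqref{e:minkowski} gives $v_t(P_sh) \leq e^{-2cs}P_sv_t(h)$. The standard identity $v_t(h) = 2\int_0^t P_\tau\Gamma(P_{t-\tau}h) \, \dd\tau$ shows that $v_t(h)/(2t) \to \Gamma(h)$ in $L^1$ as $t \to 0$. Hence \eqref{e:gradient} holds, and (a) follows from Lemma \ref{l:known}.

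To deduce Corollary \ref{c:mono}, take $L^q(\mu)$ norms in (b). The operator $P_s$ is a contraction from $L^p(\mu)$ to $L^q(\mu)$. This is trivial if $c = 0$, and if $c > 0$ it is hypercontractivity, the limit $t \to \infty$ of \eqref{e:minkowski}. Thus $Q(s) \leq Q(0)$. Replacing $f$ and $p$ by $P_{s'}f$ and $q(s')$ gives $Q(s + s') \leq Q(s')$. The case $c = 0$, $p = 1$ is obtained by first letting $p \to 1$ in (b).

\subsection{From squares to fields}

The next lemma is a version of Pickard's construction \cite{Pickard}.

\begin{lemma} \label{l:lattice}
Let $K_0,K_1,\ldots$ be Markov kernels on a standard Borel space, and let $\nu_0,\nu_1,\ldots$ be $\sigma$-finite measures with $\nu_{m+1} = \nu_mK_m$. Suppose there are Markov kernels $S_m$ such that, under
\begin{equation} \label{e:square}
\nu_m(\dd x) K_m(x,\dd y) K_m(x,\dd y') S_m(x,y,y';\dd z),
\end{equation}
both $(x,y,z)$ and $(x,y',z)$ have law $\nu_m \otimes K_m \otimes K_{m+1}$. Then there is a field $(X_{i,j})_{i,j \geq 0}$, with $X_{0,0}$ of law $\nu_0$, such that
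\begin{equation} \label{e:lattice}
\begin{split}
\E[f(X_{i+1,j}) \mid X_{i',j'} : i' \leq i] & = K_{i+j}f(X_{i,j}), \\
\E[f(X_{i,j+1}) \mid X_{i',j'} : j' \leq j] & = K_{i+j}f(X_{i,j}).
\end{split}
\end{equation}
Suppose in addition that $\nu_m = \mu$ and $K_m = P_\delta$ for all $m$, and that $(y,z,y')$ has law $\mu_{\delta,\delta}$ under \eqref{e:square}. Then the field may be chosen to have law $\mu_{\delta,\ldots,\delta}$ along every lattice path with monotone coordinates.
\end{lemma}

\begin{proof}
Attach an independent uniform random variable $\theta_{i,j}$ to each site other than the origin, and use it to sample $X_{i,j}$. On each axis, sample a chain from $X_{0,0}$ with kernels $K_0,K_1,\ldots$. Elsewhere, sample $X_{i+1,j+1}$ from $S_{i+j}(X_{i,j},X_{i+1,j},X_{i,j+1};\cdot)$. Thus $X_{i,j}$ depends only on $X_{0,0}$ and on those $\theta_{i',j'}$ with $i' \leq i$ and $j' \leq j$. Let $\mathcal{F}_i$ be generated by $X_{0,0}$ and all $\theta_{i',j'}$ with $i' \leq i$.

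We show by induction on $m = i + j$ that $X_{i,j}$ has law $\nu_m$, that $X_{i+1,j}$ has conditional law $K_m(X_{i,j},\cdot)$ given $\mathcal{F}_i$, and that the same holds with the coordinates exchanged. The first claim follows from the previous stage, and by symmetry only the second needs proof. For $j = 0$ it holds by construction. For $j \geq 1$, let
\[
x = X_{i,j-1}, \qquad y = X_{i+1,j-1}, \qquad y' = X_{i,j}.
\]
The pair $(x,y')$ is $\mathcal{F}_i$-measurable. By induction its law is $\nu_{m-1} \otimes K_{m-1}$, and $y$ has conditional law $K_{m-1}(x,\cdot)$ given $\mathcal{F}_i$. The conditional law of $X_{i+1,j}$ is therefore
\[
\int S_{m-1}(x,y,y';\cdot) \, K_{m-1}(x,\dd y),
\]
which equals $K_m(y',\cdot)$ almost everywhere by hypothesis. This proves \eqref{e:lattice}.

Under the additional assumptions, \eqref{e:lattice} settles the case of paths which move up and to the right. Now consider paths from $(0,n)$ to $(n,0)$ which move down and to the right. The path along the axes has the required law, since $P_\delta$ is symmetric. Every other such path is reached from it by repeatedly replacing a corner $(i,j)$ by $(i+1,j+1)$. This replaces three consecutive values $(y',x,y)$ by $(y',z,y)$, and the variable $\theta_{i+1,j+1}$ used to sample $z$ is independent of the current path. Given $(y',x,y,z)$, the two ends of the path are thus still independent chains from $y'$ and $y$. Since $(y',z,y)$ has law $\mu_{\delta,\delta}$, the law of the path is unchanged. Every path with monotone coordinates is, up to reversal, part of a path of one of these two kinds.
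\end{proof}

We can now prove the last assertion of Theorem \ref{t:closure}. Suppose $E$ has curvature $0$. Apply Lemma \ref{l:coupling} with $s = \delta$ and consider the measure
\[
\mu_\delta(\dd x,\dd y') \, \bP_\delta((x,y'),(\dd y,\dd z)).
\]
By \eqref{e:marginals}, both $(y',x,y)$ and $(x,y',z)$ have law $\mu_{\delta,\delta}$. By the symmetry of $\bP_\delta$, the measure is unchanged when $(x,y')$ and $(y,z)$ are exchanged, so $(z,y,x)$ and $(y,z,y')$ have this law too. Hence the conditional law of $z$ given $(x,y,y')$ meets all the hypotheses of Lemma \ref{l:lattice}.

It remains to let the mesh tend to zero. Take $\delta = 1/n$, assign to $(a,b) \in \R^2$ the value of the lattice field at
\[
\big( (\lfloor na \rfloor + n^2)_+, (\lfloor nb \rfloor + n^2)_+ \big),
\]
and let $\mathbb{P}_n$ be the resulting measure on $E^{\R^2}$. Aligned points are sent to aligned points. Let $z_0,\ldots,z_k$ be aligned and let $\Pi = \prod_j 1_{A_j}(X_{z_j})$, where $\mu(A_j) < \infty$. Strong continuity of the semigroup gives
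\begin{equation} \label{e:fdd}
\int \Pi \, \dd\mathbb{P}_n \to \mu_{r_1,\ldots,r_k}(A_0 \times \cdots \times A_k).
\end{equation}

Choose a bounded $w > 0$ with $\int w \, \dd\mu = 1$. The probability measures $\mathbb{Q}_n = w(X_0)\mathbb{P}_n$ on the compact space $E^{\R^2}$ converge weakly along a subnet to some $\mathbb{Q}$. For each $z$, the law of $X_z$ under $\mathbb{Q}_n$ converges in total variation to $(P_{\|z\|_1}w)\mu$. The convergence along the subnet therefore extends from products of continuous functions of single coordinates to products of bounded measurable ones.

Set $\mathbb{P} = w(X_0)^{-1}\mathbb{Q}$. For $\varepsilon > 0$, the integral of $\Pi$ over $\{w(X_0) > \varepsilon\}$ against $\mathbb{P}_n$ converges along the subnet to the same integral against $\mathbb{P}$. Moreover,
\[
\limsup_n \int_{\{w(X_0) \leq \varepsilon\}} \Pi \, \dd\mathbb{P}_n \leq \int_{\{w \leq \varepsilon\}} P_{\|z_0\|_1}1_{A_0} \, \dd\mu,
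\]
which tends to zero with $\varepsilon$. Thus $\int \Pi \, \dd\mathbb{P}$ is the limit in \eqref{e:fdd}, and $\mathbb{P}$ is a planar diffusion.

Conversely, suppose there is a planar diffusion, and define $Y$, $Y'$, $Z$ by \eqref{e:YYZ}. Each of the triples $(X_0,Y,Z)$, $(X_0,Y',Z)$ and $(Y,X_0,Y')$ is indexed by aligned points. Let $f,g \geq 0$ be bounded. The first triple gives $P_t[gP_sf](X_0) = \E[g(Y)f(Z) \mid X_0]$. H\"older's inequality and the other two triples give
\[
\E[g(Y)f(Z) \mid X_0,Y'] \leq (P_t[g^{p'}])^{1/p'}(X_0) \, (P_t[f^p])^{1/p}(Y').
\]
Averaging over $Y'$ and choosing $g = (P_sf)^{p-1}$, we obtain \eqref{e:minkowski} with $q = p$. This is the classical proof of Minkowski's inequality, and it completes the proof of Theorem \ref{t:closure}.

\section{Closed manifolds} \label{section:closed}

In this section $M$ is closed and the generator depends on time. Recall that $\partial_aP_{a,b} = -L_aP_{a,b}$ and $\partial_bP_{a,b} = P_{a,b}L_b$. We write $|\cdot|_a$ for the norm of $\g_a$ and put $\mathcal{R}_a = \Ric_{\g_a} + \nabla^2V_a$.

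\subsection{Proof of Theorem \ref{t:flow}}

By shifting time we may take $a_0 = 0$. Assume \eqref{e:super}. On one-forms define
\[
\vec{L}_a\omega = \operatorname{tr}\nabla^2\omega - \nabla_{\nabla V_a}\omega - \mathcal{R}_a(\omega^\sharp,\cdot),
\]
so that $dL_a = \vec{L}_ad$ by the Weitzenb\"ock formula. Let $\omega_a = H_{a,b}\omega$ solve $\partial_a\omega_a = -\vec{L}_a\omega_a$ for $a \leq b$, with $\omega_b = \omega$. Then $dP_{a,b} = H_{a,b}d$, and
\[
(\partial_a + L_a)|\omega_a|_a^2 = 2|\nabla\omega_a|_a^2 + (2\mathcal{R}_a - \partial_a\g_a)(\omega_a^\sharp,\omega_a^\sharp) \geq 2|\nabla\omega_a|_a^2.
\]
By Kato's inequality, $(\partial_a + L_a)(\varepsilon + |\omega_a|_a^2)^{1/2} \geq 0$ for every $\varepsilon > 0$, whence $|H_{a,b}\omega|_a \leq P_{a,b}|\omega|_b$. For $a < b$ both propagators have kernels which are smooth in all variables, and that of $P_{a,b}$ is positive. Their ratio is thus a smooth family of maps $A_{a,b}(x,y) : T_y^*M \to T_x^*M$ with
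\begin{equation} \label{e:A}
dP_{a,b}g(x) = \int A_{a,b}(x,y) \, dg(y) \, P_{a,b}(x,\dd y), \qquad |A_{a,b}\eta|_a \leq |\eta|_b.
\end{equation}

We first construct one square. Suppose $a + 2\delta < T$. For small $\varepsilon > 0$ and $\tau \in [a,a+\delta]$, put
\[
\sigma = \sigma(\tau) = a + \delta + (1+\varepsilon)(\tau - a).
\]
Let $\bL_\tau$ be the differential operator on $M \times M$ determined by
\[
\bL_\tau(f \otimes g) = L_\tau f \otimes g + (1+\varepsilon) f \otimes L_\sigma g + 2\, df \cdot A_{\tau,\sigma}dg,
\]
where the dot is the inner product of $\g_\tau$ at the first point. Its coefficients are smooth, and by \eqref{e:A} it is uniformly elliptic. Let $(U_\tau,W_\tau)$ be the associated diffusion, with $U_a = x$ and with $W_a$ of law $P_{a,a+\delta}(x,\cdot)$, and set
\[
Y = U_{a+\delta}, \qquad Y' = W_a, \qquad Z = W_{a+\delta}, \qquad b = \sigma(a+\delta).
\]
On functions of a single variable, $\bL_\tau$ acts as $L_\tau$ or as $(1+\varepsilon)L_\sigma$. Hence $Y$ has law $P_{a,a+\delta}(x,\cdot)$ and is independent of $Y'$, while $Z$ has conditional law $P_{a+\delta,b}(Y',\cdot)$ given $Y'$.

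To find the law of $(Y,Z)$, define $\Lambda_\tau F(x) = \int F(x,y) \, P_{\tau,\sigma}(x,\dd y)$. For $F = f \otimes g$ we have $\Lambda_\tau F = fP_{\tau,\sigma}g$, so by \eqref{e:A},
\[
(\partial_\tau + L_\tau)\Lambda_\tau F = (L_\tau f) P_{\tau,\sigma}g + (1+\varepsilon) fP_{\tau,\sigma}L_\sigma g + 2\, df \cdot dP_{\tau,\sigma}g = \Lambda_\tau\bL_\tau F.
\]
Sums of products are dense in $C^2(M \times M)$, so this holds for every smooth $F$. Let $F_\tau$ solve $(\partial_\tau + \bL_\tau)F_\tau = 0$ with $F_{a+\delta} = F$. Then $(\partial_\tau + L_\tau)(\Lambda_\tau F_\tau) = 0$, and
\[
\E F(Y,Z) = \Lambda_aF_a(x) = P_{a,a+\delta}\Lambda_{a+\delta}F(x).
\]
In other words, $Z$ has conditional law $P_{a+\delta,b}(Y,\cdot)$ given $Y$.

Take $a = m\delta$ and write $K_m = P_{m\delta,(m+1)\delta}$. Letting $\varepsilon \to 0$ along a subsequence, we obtain for every $x$ a law for $(Y,Y',Z)$ such that
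\begin{itemize}
\item $Y$ and $Y'$ are independent, with law $K_m(x,\cdot)$;
\item both $(Y,Z)$ and $(Y',Z)$ have law $K_m(x,\cdot) \otimes K_{m+1}$.
\end{itemize}
The set of pairs consisting of a point $x$ and such a law is compact, so the law may be selected as a Borel function of $x$. Disintegrating it gives a kernel $S_m$ as in Lemma \ref{l:lattice}. That lemma, with $\nu_0$ a point mass and the induction stopped at time $T$, provides a field on $\{(i+j)\delta < T\}$ satisfying \eqref{e:lattice}.

Assign to $(a,b)$ the value at $(\lfloor a/\delta \rfloor, \lfloor b/\delta \rfloor)$, and take a weak cluster point of the resulting laws as $\delta \to 0$. It suffices to check \eqref{e:additive} for continuous $f$, tested against continuous functions of finitely many of the conditioning variables. In this form it follows from \eqref{e:lattice}, since $(a,b) \mapsto P_{a,b}f$ is continuous in the uniform norm. The limit is therefore an additive diffusion.

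Conversely, let $X$ be an additive diffusion from $x$, let $f$ be smooth, and define $Y$, $Y'$, $Z$ by \eqref{e:YYZ}. Since $Y$ and $Y'$ are independent,
\[
\E[f(Z) - f(Y') \mid Y] = P_{t,t+s}f(Y) - P_{0,s}f(x),
\]
and therefore
\[
\E|P_{t,t+s}f(Y) - P_{0,s}f(x)|^2 \leq \E|f(Z) - f(Y')|^2.
\]
Each side involves a single step of length $t$ of the diffusion. Dividing by $2t$ and letting $t \to 0$ gives $|dP_{0,s}f|_0^2(x) \leq P_{0,s}[|df|_s^2](x)$. Equality holds at $s = 0$. Differentiating there and using Bochner's formula, we find that
\[
0 \leq 2|\nabla^2f|_0^2 + (2\mathcal{R}_0 - \partial_a\g_a|_{a=0})(\nabla f,\nabla f)
\]
at $x$. Choosing $f$ with prescribed gradient and vanishing Hessian at $x$ gives \eqref{e:super} at the initial time, which was arbitrary. The final assertion of the theorem is proved next.

\subsection{Proof of Corollary \ref{c:young}}

We work in the time-dependent setting. Let $p_3 = q/(q-1)$. By duality and approximation, it is enough to show that
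\begin{equation} \label{e:trilinear}
\E[f_1(Y)f_2(Y')f_3(Z)] \leq \|f_1(Y)\|_{p_1}\|f_2(Y')\|_{p_2}\|f_3(Z)\|_{p_3}
\end{equation}
for smooth positive $f_1,f_2,f_3$. Put $(T_1,T_2,T_3) = (t,s,t+s)$ and $F^j_\tau = (P_{\tau,T_j}[f_j^{p_j}])^{1/p_j}$. These functions are smooth and positive on $[0,T_j] \times M$, and
\begin{equation} \label{e:Fj}
(\partial_\tau + L_\tau)F^j_\tau = -(p_j - 1) e^j_\tau F^j_\tau, \qquad \text{where } e^j_\tau = |d\log F^j_\tau|_\tau^2.
\end{equation}
With
\[
\Pi_{a,b} = F^1_a(X_{a,0}) \, F^2_b(X_{0,b}) \, F^3_{a+b}(X_{a,b}),
\]
the claim \eqref{e:trilinear} reads $\E\Pi_{t,s} \leq \Pi_{0,0}$.

Increasing $a$ by $\varepsilon$ multiplies the first and third factors by quantities $1 + \zeta_1$ and $1 + \zeta_3$. Let $\E'$ denote expectation given $\{X_{a',b'} : a' \leq a\}$. By \eqref{e:additive} and \eqref{e:Fj}, for $j = 1,3$,
\[
\E'\zeta_j = -\varepsilon(p_j - 1)e^j + O(\varepsilon^2), \qquad \E'\zeta_j^2 = 2\varepsilon e^j + O(\varepsilon^2).
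\]
Here $e^j$ is evaluated at the current time and position of the $j$th factor, and the errors are uniform. Since $2\zeta_1\zeta_3 \leq (p_1 - 1)\zeta_1^2 + (p_1 - 1)^{-1}\zeta_3^2$, the terms in $e^1$ cancel. Writing $D(a,b) = \E[\Pi_{a,b}\, e^3_{a+b}(X_{a,b})]$ and using $p_3 - 1 = 1/(q-1)$, we obtain
\[
\E\Pi_{a+\varepsilon,b} \leq \E\Pi_{a,b} + \varepsilon\Big(\frac{1}{p_1-1} - \frac{1}{q-1}\Big) D(a,b) + O(\varepsilon^2).
\]
The same estimate, with $p_2$ in place of $p_1$, holds for a step in $b$.

Now pass from $(0,0)$ to $(t,s)$ by alternating $n$ steps of length $t/n$ in $a$ with $n$ steps of length $s/n$ in $b$. By \eqref{e:exponents}, the coefficients of $D$ in two consecutive steps are opposite. During one step $D$ changes by $O(n^{-1/2})$, since it is the expectation of a smooth function of diffusions run for a time $O(1/n)$. Each pair of steps therefore increases $\E\Pi$ by at most $O(n^{-3/2})$. Summing and letting $n \to \infty$ proves \eqref{e:trilinear}.

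\section{Further remarks} \label{section:further}

For the Ornstein--Uhlenbeck semigroup, Mehler's formula gives $\beta(df,dg)(x,y) = e^{-s}\nabla f(x) \cdot \nabla g(y)$. The operator $\bL$ in Lemma \ref{l:coupling} then describes two Ornstein--Uhlenbeck processes driven by Brownian motions with correlation $e^{-s}$. On a general weighted manifold this number becomes a matrix of norm at most $e^{-cs}$ which depends on both positions. In this sense the abstract computation in \cite{ABBMMS} is the analytic counterpart of Neveu's argument \cite{Neveu}.

On a closed manifold, additive and planar diffusions satisfy $\E\operatorname{dist}(X_z,X_{z'})^k \leq C_k\|z - z'\|_1^{k/2}$ locally, for every $k$. By Kolmogorov's criterion they have modifications which are locally H\"older continuous of every order below $1/2$. We make no claim of uniqueness for either field.

The definition of a planar diffusion applies to any symmetric Markov semigroup, including those with jumps. So does the deduction from it of the closure property with $q = p$, which used only H\"older's inequality. The existence of such a field is thus a notion of nonnegative curvature for arbitrary reversible processes, and by Theorem \ref{t:closure} it agrees with the usual one on manifolds and $\RCD$ spaces. It is close in spirit to the Ricci flat graphs of Chung and Yau \cite{CY}, which are defined by a local commutativity of steps.

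Finally, both definitions extend to any number of parameters. With one parameter there is no condition on $M$, and with two the condition is nonnegative Ricci curvature. Our argument does not reach further.

\begin{question*}
Which closed manifolds carry additive Brownian motions with three parameters, and which carry them with any number of parameters?
\end{question*}

\begin{thebibliography}{99}

\bibitem{AGS1} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Metric measure spaces with Riemannian Ricci curvature bounded from below}, Duke Math. J. \textbf{163} (2014), 1405--1490.

\bibitem{AGS2} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds}, Ann. Probab. \textbf{43} (2015), 339--404.

\bibitem{ABBMMS} Y. Aoki, J. Bennett, N. Bez, S. Machihara, K. Matsuura, S. Shiraki, \emph{A supersolutions perspective on hypercontractivity}, arXiv:1905.07911.

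\bibitem{Bakry} D. Bakry, \emph{\'Etude des transformations de Riesz dans les vari\'et\'es riemanniennes \`a courbure de Ricci minor\'ee}, S\'eminaire de Probabilit\'es XXI, Lecture Notes in Math. 1247, Springer, 1987, 137--172.

\bibitem{BBG} D. Bakry, F. Bolley, I. Gentil, \emph{Dimension dependent hypercontractivity for Gaussian kernels}, Probab. Theory Related Fields \textbf{154} (2012), 845--874.

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey, \emph{Correlation and Brascamp--Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011), 2177--2216.

\bibitem{BB} J. Bennett, N. Bez, \emph{Generating monotone quantities for the heat equation}, J. Reine Angew. Math. \textbf{756} (2019), 37--63.

\bibitem{Braun} M. Braun, \emph{Heat flow on 1-forms under lower Ricci bounds. Functional inequalities, spectral theory, and heat kernel}, J. Funct. Anal. \textbf{283} (2022), 109599.

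\bibitem{CY} F. R. K. Chung, S.-T. Yau, \emph{Logarithmic Harnack inequalities}, Math. Res. Lett. \textbf{3} (1996), 793--812.

\bibitem{DLS} P. Da Pelo, A. Lanconelli, A. I. Stan, \emph{A H\"older--Young--Lieb inequality for norms of Gaussian Wick products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{14} (2011), 375--407.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DF} P. Diaconis, J. A. Fill, \emph{Strong stationary times via a new form of duality}, Ann. Probab. \textbf{18} (1990), 1483--1522.

\bibitem{Gigli} N. Gigli, \emph{Nonsmooth differential geometry: an approach tailored for spaces with Ricci curvature bounded from below}, Mem. Amer. Math. Soc. \textbf{251} (2018), no. 1196.

\bibitem{HN} R. Haslhofer, A. Naber, \emph{Characterizations of the Ricci flow}, J. Eur. Math. Soc. \textbf{20} (2018), 1269--1302.

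\bibitem{HSU} H. Hess, R. Schrader, D. A. Uhlenbrock, \emph{Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds}, J. Differential Geom. \textbf{15} (1980), 27--37.

\bibitem{MT} R. J. McCann, P. M. Topping, \emph{Ricci flow, entropy and optimal transportation}, Amer. J. Math. \textbf{132} (2010), 711--730.

\bibitem{Nelson} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Neveu} J. Neveu, \emph{Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien}, Ann. Inst. H. Poincar\'e Sect. B \textbf{12} (1976), 105--109.

\bibitem{Norris} J. R. Norris, \emph{Twisted sheets}, J. Funct. Anal. \textbf{132} (1995), 273--334.

\bibitem{PS} S. Pal, M. Shkolnikov, \emph{Intertwining diffusions and wave equations}, arXiv:1306.0857.

\bibitem{Pickard} D. K. Pickard, \emph{Unilateral Markov fields}, Adv. in Appl. Probab. \textbf{12} (1980), 655--671.

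\bibitem{vRS} M.-K. von Renesse, K.-T. Sturm, \emph{Transport inequalities, gradient estimates, entropy and Ricci curvature}, Comm. Pure Appl. Math. \textbf{58} (2005), 923--940.

\bibitem{RP} L. C. G. Rogers, J. W. Pitman, \emph{Markov functions}, Ann. Probab. \textbf{9} (1981), 573--582.

\end{thebibliography}

\end{document}
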